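# Classification of Long-memory Sets: When Is the Covariance Enough?

Claude

*Autonomous unpublished manuscript*

*Abstract:* A covariance-engaged set classifier labels a set of observations from its sample mean and sample covariance. For independent normal observations this loses nothing. We ask what it loses when the set consists of $m$ unordered values of a long-memory Gaussian series with memory parameter $d\in(0,1/2)$. The answer depends on $r$, the larger of the numbers of positive and negative eigenvalues of the difference between the two precision matrices. The negative logarithm of the Bayes risk has order $m^{1-2d}$ if $rd<1$, order $m^{1-2d}\log\log m$ if $rd=1$, and order $m^{1-2d}(\log m)^{rd-1}$ if $rd>1$. No classifier based on a fixed number of sample moments exceeds the order $m^{1-2d}$. The transition comes from the roughness of space-filling curves. A classifier based on the empirical characteristic function attains the optimal order with one training set per class.

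*Key words and phrases:* Bayes risk, long-range dependence, permutation mixture, set classification, space-filling curve.

## 1. Introduction

In set classification, one label is assigned to a whole collection of observations, such as the nuclei in a tissue image (Jung and Qiao, 2014). For two normal classes, Ren, Jung and Qiao (2022) showed that the Bayes rule uses only the sample mean and sample covariance of the set, with quadratic coefficient $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$. Their CLIPS classifier estimates this rule. In their supplement, the members of a set follow a linear process whose coefficients decay like $t^{-\nu}$. The quadratic rule is then no longer Bayes, and they compare CLIPS with an oracle of the same quadratic form.

The Bayes rule for a time series uses the order of the observations, but a set has no order. The natural benchmark is therefore the best permutation-invariant rule. Does the covariance-engaged rule keep up with it? One might expect so, since every observation is normal. We show that under long-range dependence, $1/2<\nu<1$, the answer depends on the inertia of $\nabla$. If $r$ is the largest number of eigenvalues of $\nabla$ with a common nonzero sign, the rule has the optimal order of error exponent if and only if
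$$r(1-\nu)<1 .$$

Informally, the reason is as follows. The cheapest large deviation of a long-memory series is to drift along a slowly varying path. Its unordered values then resemble a sample from its marginal law convolved with the occupation measure of the path. To imitate a class that is wider in $r$ directions, the path must have an $r$-dimensional normal occupation measure, so it must fill space. A space-filling curve has smoothness at most $1/r$, while the cost of a drift is a squared Sobolev norm of order $1-\nu$. When $r(1-\nu)\ge1$, exact imitation has infinite cost. The risk is then governed by the finest scale that $m$ observations can resolve, which is $(\log m)^{-1/2}$.

For ordered Gaussian series, geometric decay of the error goes back to Grenander (1974). Sung, Tong and Poor (2005) compared a simple quadratic detector with the ordered optimum for bounded spectra. Dehling and Taqqu (1989) described the typical fluctuations of the empirical distribution under long memory. The role of slowly varying shifts in large deviations is known from the work of Bolthausen and Deuschel (1993) on the lattice free field. Likelihoods with a hidden permutation have been studied for independent pairs (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025) and for independent, non-identically distributed observations (Han and Niles-Weed, 2024; Liang and Han, 2025). We borrow a permanent bound from the last two papers. To our knowledge, the order of the Bayes error exponent obtained here, and its dependence on inertia, are new.

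Section 2 gives the Bayes risk and the limit of moment-based rules. Section 3 constructs a classifier of optimal order. Sections 4 and 5 contain the proofs.

## 2. Set Classification under Long-range Dependence

### 2.1 Setting

The dimension $p$ and the class probabilities $\pi_1,\pi_2>0$ are fixed. Given the label $\mathcal Y=k$, the set $\mathcal X=\{X_1,\dots,X_m\}$ is generated by
$$X_i=\mu_k+\sum_{t\ge0}A_{kt}\xi_{i-t},$$
where the $\xi_t$ are independent $N(0,I_p)$. Let $\Sigma_k=\mathrm{Cov}(X_i)$, and define the spectral density $f_k$ by $\mathrm{Cov}(X_{i+\ell},X_i)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm i\ell\lambda}f_k(\lambda)\,d\lambda$. Fix $\nu\in(1/2,1)$ and put
$$d=1-\nu,\qquad \alpha=2\nu-1=1-2d .$$

**Condition 1.** $\|A_{kt}\|\le C_{TS}(1+t)^{-\nu}$ for $k=1,2$ and $t\ge0$.

**Condition 2.** $C_e^{-1}|\lambda|^{-2d}I\preceq f_k(\lambda)\preceq C_e|\lambda|^{-2d}I$ for $k=1,2$ and almost every $\lambda$.

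**Condition 3.** $(\mu_1,\Sigma_1)\ne(\mu_2,\Sigma_2)$.

Condition 1 is the decay condition of Ren, Jung and Qiao (2022). It implies
$$\|\mathrm{Cov}(X_{i+\ell},X_i)\|\le C(1+|\ell|)^{-\alpha}.\tag{2.1}$$
Condition 2 is additional. It says that long memory is present in every direction and is located at frequency zero. Both hold for causal, invertible vector ARFIMA models with common memory parameter $d$.

Throughout, $c$ and $C$ are positive constants that do not depend on $m$, and $m$ is sufficiently large.

A set classifier is a permutation-invariant function of $(X_1,\dots,X_m)$ with values in $\{1,2\}$. Let $P_k$ be the law of the uniformly shuffled observations in Class $k$. The Bayes risk among set classifiers is
$$R_m=\int\min(\pi_1\,dP_1,\pi_2\,dP_2).$$
Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density. The covariance-engaged rule $\phi_B$ chooses Class 1 when
$$\frac1m\log\frac{\pi_1}{\pi_2}+\frac1m\sum_{i=1}^m\log\frac{\varphi_{\Sigma_1}(X_i-\mu_1)}{\varphi_{\Sigma_2}(X_i-\mu_2)}>0.\tag{2.2}$$

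### 2.2 Bayes Risk

Let $r_1$ and $r_2$ be the numbers of negative and positive eigenvalues of $\nabla$. By simultaneous diagonalization, these are the numbers of positive and negative eigenvalues of $\Sigma_2-\Sigma_1$. Put $r=\max(r_1,r_2)$ and
$$s_m=\begin{cases}m^{\alpha}&\text{if } rd<1,\\ m^{\alpha}\log\log m&\text{if } rd=1,\\ m^{\alpha}(\log m)^{rd-1}&\text{if } rd>1.\end{cases}$$
The three cases come from one geometric sum. If $\ell_0$ is fixed and $4^K\asymp\log m$, then
$$s_m\asymp m^\alpha\sum_{\ell=\ell_0}^K4^{\ell(rd-1)}.\tag{2.3}$$

**Theorem 1.** *Under Conditions 1–3,*
$$\exp(-Cs_m)\le R_m\le\exp(-cs_m).$$

Call a rule a *moment classifier of order $J$* if it is a function of the sample moments of orders $1,\dots,J$. The function may depend on $m$ and on the true model. Examples of order 2 are $\phi_B$, the time-series oracle of Ren, Jung and Qiao (2022), and CLIPS given its training data.

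**Theorem 2.** *Under Conditions 1–3, the risk of $\phi_B$ is at most $\exp(-cm^\alpha)$. For each fixed $J$, every moment classifier of order $J$ has risk at least $\exp(-C_Jm^\alpha)$.*

Thus $\phi_B$ has the optimal order of exponent exactly when $rd<1$, which always holds for $r\le2$. If $r\ge3$ and $\nu\le1-1/r$, every moment classifier of fixed order has risk $R_m^{o(1)}$. Sparsity does not prevent this: a diagonal $\nabla$ with three positive entries suffices when $\nu\le2/3$.

**Remark 1.** If $\Sigma_1\ne\Sigma_2$ and the order is observed, the risk is at most $e^{-cm}$. Indeed, the differenced series have bounded and unequal spectral densities, so one of their sample autocovariances separates the classes. Losing the order reduces the exponent from $m$ to $s_m$.

**Remark 2.** The theorems determine the order of the exponent for fixed $p$, and not its leading constant. By conditioning, they extend to random set sizes that are independent of the label and lie between two constant multiples of $m$.

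## 3. A Characteristic Function Classifier

Assume $r\ge1$. A drift can shrink the modulus of a characteristic function but cannot enlarge it. This suggests examining that modulus up to frequencies of order $(\log m)^{1/2}$, as in the estimation of a noise level in deconvolution (Butucea and Matias, 2005).

Let $\hat\Sigma_1,\hat\Sigma_2$ estimate the covariances. Let $V_1$ and $V_2$ be spanned by the eigenvectors of $\hat\Sigma_2-\hat\Sigma_1$ with eigenvalues above $1/\log m$ and below $-1/\log m$, respectively. Name the classes so that $\dim V_1\ge\dim V_2$, and put $V=V_1$. Fix $\epsilon\in(0,\alpha d)$ and define
$$\zeta_X(u)=\frac1m\sum_{j=1}^me^{\mathrm iu^TX_j},\qquad B=\{u\in V:u^T\hat\Sigma_1u\le\epsilon\log m\},$$
$$W=\int_B|\zeta_X(u)|\,e^{u^T\hat\Sigma_1u/2}\,du,\qquad \hat t=\int_Ve^{-u^T(\hat\Sigma_2-\hat\Sigma_1)u/2}\,du .$$
The classifier $\hat\phi$ chooses Class 1 if $W>2\hat t$, and Class 2 otherwise. It needs no estimate of the means or of the matrices $A_{kt}$.

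**Theorem 3.** *Suppose that Conditions 1–2 hold and $r\ge1$. For any fixed symmetric matrices satisfying*
$$\max_k\|\hat\Sigma_k-\Sigma_k\|\le(\log m)^{-2},\tag{3.1}$$
*the risk of $\hat\phi$ is at most $\exp(-cs_m)$. If $\hat\Sigma_k$ is the sample covariance of one training set of size $m$ from Class $k$, then (3.1) holds with probability $1-O(m^{-\alpha/2}\log^2m)$.*

## 4. Proofs of Main Results

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

### Proof of Theorem 1

The upper bound follows from Theorem 2 if $r=0$, and from Theorem 3 with $\hat\Sigma_k=\Sigma_k$ otherwise. We prove the lower bound.

By Condition 2, we can choose $\sigma>0$ and $\tau\in(0,1)$ such that $\sigma^2I\preceq f_k/4$ and $\tau\Sigma_k^\circ\preceq f_k/4$, where $\Sigma_k^\circ=\Sigma_k-\sigma^2I\succ0$. In Class $k$, we may then write
$$X_i=Y_i+Z_i'+\sigma Z_i$$
with three independent sequences. The $Z_i$ are independent $N(0,I)$, and the $Z_i'$ are independent $N(0,\tau\Sigma_k^\circ)$. The series $Y$ is stationary Gaussian, with mean $\mu_k$ and spectral density at least $f_k/2$.

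For $y=(y_1,\dots,y_m)$, let $g_{k,y}=m^{-1}\sum_iN(y_i,\tau\Sigma_k^\circ)$. The main step is to show that both classes can imitate the same normal law.

**Lemma 1.** *There is a normal law $\gamma=\gamma_m$, common to both classes and with bounded covariance, such that*
$$\mathcal A_k=\{y:\ \max_i\|y_i\|\le\log m,\ \ mD(g_{k,y}\|\gamma)\le m^\alpha\}$$
*satisfies $\mathrm{pr}(Y\in\mathcal A_k\mid\mathcal Y=k)\ge\exp(-Cs_m)$ for $k=1,2$.*

The next lemma follows the permanent argument of Han and Niles-Weed (2024); see also Theorem 1.7 of Liang and Han (2025).

**Lemma 2.** *Let $g_1,\dots,g_m$ be positive densities with average $g$. Let $P$ be the law of independent draws from them, uniformly shuffled. Then*
$$D(P\|g^{\otimes m})\le1+\log(m+1)\int\max_ig_i .$$

Let $P_k^\circ$ be the law of the shuffled sequence $Y+Z'$ in Class $k$, and let $Q_k$ be its law given $Y\in\mathcal A_k$. Lemma 1 gives
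$$D(Q_k\|P_k^\circ)\le Cs_m.\tag{4.1}$$
Given $Y=y\in\mathcal A_k$, the shuffled law $P_y$ has all its marginals equal to $g_{k,y}$. The integral in Lemma 2 is at most $C(\log m)^p$. Hence
$$D(P_y\|\gamma^{\otimes m})=D(P_y\|g_{k,y}^{\otimes m})+mD(g_{k,y}\|\gamma)\le2m^\alpha .$$
By convexity, $D(Q_k\|\gamma^{\otimes m})\le2m^\alpha$.

For a normal law $G$ whose covariance has norm $\Lambda$, Talagrand (1996) proved that $W_2^2(Q,G)\le2\Lambda D(Q\|G)$, where $W_2$ is the quadratic Wasserstein distance. By the triangle inequality, there is therefore a coupling $(T_1,T_2)$ of $Q_1$ and $Q_2$ with $\mathbb E\|T_1-T_2\|^2\le Cm^\alpha$.

Let $M$ be the law of $T_1+\sigma Z$, with $Z$ independent of $(T_1,T_2)$. Since $P_k=P_k^\circ*N(0,\sigma^2I)$, (4.1) gives $D(M\|P_1)\le Cs_m$.

For Class 2 we use the shifted composition argument (cf. Altschuler and Chewi, 2023). Draw $T_2'\sim P_2^\circ$, and draw $T_1'$ from the conditional law of $T_1$ given $T_2=T_2'$. Compare the triples $(T_2,T_1,T_1+\sigma Z)$ and $(T_2',T_1',T_2'+\sigma Z)$. The chain rule and data processing yield
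$$D(M\|P_2)\le D(Q_2\|P_2^\circ)+\frac{\mathbb E\|T_1-T_2\|^2}{2\sigma^2}\le Cs_m .$$
Finally, the Cauchy–Schwarz and Jensen inequalities give
$$\int\min(dP_1,dP_2)\ge\frac12\Big(\int\sqrt{dP_1dP_2}\Big)^2\ge\frac12e^{-D(M\|P_1)-D(M\|P_2)}\ge e^{-Cs_m}.\qquad\square$$

### Proof of Theorem 2

Let $\Gamma$ be the covariance matrix of $(X_1,\dots,X_m)$ in Class $k$. By (2.1), $\|\Gamma\|\le Cm^{1-\alpha}$ and $\mathrm{tr}\,\Gamma\le Cm$. By Condition 3, the statistic in (2.2) has a mean of the correct sign, bounded away from zero.

Its centered version is $Z^TAZ-\mathrm{tr}A+b^TZ$, where $Z$ is standard normal, $A=\Gamma^{1/2}(I\otimes\nabla)\Gamma^{1/2}/(2m)$, and $\|b\|^2\le C\|\Gamma\|/m$. Each of $\|A\|$, $\|A\|_F^2$ and $\|b\|^2$ is at most $Cm^{-\alpha}$. The first claim follows from the normal tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013),
$$\mathrm{pr}(|Z^TAZ-\mathrm{tr}A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$

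The second claim needs two lemmas. For a finitely supported $h:\mathbb Z\to\mathbb R^p$, define the norm
$$\|h\|_d^2=\sum_{s\ge1}s^{-1-2d}\sum_{i\in\mathbb Z}\|h_{i+s}-h_i\|^2 .$$
The indicator of an interval of length $n$ has squared norm
$$2\sum_{s\ge1}s^{-1-2d}\min(s,n)\le Cn^\alpha.\tag{4.2}$$

**Lemma 3.** *Let $Y=(Y_1,\dots,Y_m)$ come from a stationary Gaussian series with spectral density $f$.*

*(i) If $f\succeq c|\lambda|^{-2d}I$, then for every $h$ supported on $\{1,\dots,m\}$ and every Borel set $\mathcal A$,*
$$\mathrm{pr}(Y+h\in\mathcal A)\le\mathrm{pr}(Y\in\mathcal A)^{1/2}\exp(C\|h\|_d^2).$$

*(ii) If $f\preceq C|\lambda|^{-2d}\mathbb 1\{|\lambda|\le\lambda_0\}I$, then*
$$\mathcal E(Y)=\sum_{1\le i<j\le m}\frac{\|Y_j-Y_i\|^2}{(j-i)^{1+2d}}$$
*satisfies $\mathrm{pr}\{\mathcal E(Y)\ge x\}\le\exp(Cm\lambda_0-cx)$.*

Let $(v_a^\circ,\omega_a)$, $a=1,\dots,J^p$, be the nodes and weights of the product Gauss–Hermite rule for $N(0,I_p)$, with $J$ nodes per axis. For $v=(v_a)$, put
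$$\Phi_0(v)=\Big(\sum_a\omega_av_a^\kappa\Big)_{1\le|\kappa|\le J}\in\mathbb R^N,$$
where $\kappa$ is a multi-index. Then $\Phi_0(v^\circ)$ is the vector of standard normal moments.

**Lemma 4.** *There are $c_0>0$ and a ball $\mathcal V$ about $v^\circ$, in an $N$-dimensional affine subspace, with the following property. If $\Phi$ is a polynomial map of degree at most $J$ whose coefficients are within $c_0$ of those of $\Phi_0$, then $\Phi(\mathcal V)$ contains the ball of radius $c_0$ about $\Phi_0(v^\circ)$.*

Choose $\Sigma_*\succ\Sigma_1,\Sigma_2$. Split $\{1,\dots,m\}$ into intervals $I_a$ of lengths $m\omega_a+O(1)$. In Class $k$, set
$$h_i^v=-\mu_k+(\Sigma_*-\Sigma_k)^{1/2}v_a,\qquad i\in I_a .$$
By (4.2), $\|h^v\|_d^2\le Cm^\alpha$ for $v\in\mathcal V$.

The vector $T(X+h^v)$ of sample moments of orders $1,\dots,J$ is a polynomial in $v$. By the ergodic theorem, its coefficients converge in probability to those of the map sending $v$ to the moments of
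$$\sum_a\omega_aN\{(\Sigma_*-\Sigma_k)^{1/2}v_a,\ \Sigma_k\}.$$
This map is an invertible affine function of $\Phi_0(v)$. For both classes, its value at $v^\circ$ is the moment vector of $N(0,\Sigma_*)$.

By Lemma 4, there is a fixed ball $B_*$ such that, in either class and with probability tending to one, $v\mapsto T(X+h^v)$ is $C$-Lipschitz on $\mathcal V$ and its image covers $B_*$. A $C$-Lipschitz map increases $N$-dimensional volume by at most a constant factor. Hence, for $v$ uniform on $\mathcal V$ and independent of $X$, the law of $T(X+h^v)$ dominates $c$ times Lebesgue measure on $B_*$.

For any moment classifier, there is a class $k$ whose error region $E_k$ contains at least half of $B_*$. In that class, Lemma 3(i) gives
$$c\le\mathrm{pr}\{T(X+h^v)\in E_k\}\le\mathrm{pr}\{T(X)\in E_k\}^{1/2}e^{Cm^\alpha}.\qquad\square$$

### Proof of Theorem 3

By (2.1), the sample mean and the sample second moments have variances $O(m^{-\alpha})$. Thus $\mathbb E\|\hat\Sigma_k-\Sigma_k\|\le Cm^{-\alpha/2}$, and Markov's inequality gives the last assertion.

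Now assume (3.1). Weyl's inequality gives $\dim V=r$ and $c\le\hat t\le C$. Within $V$, the set $B$ contains the ball of radius $T=c(\log m)^{1/2}$ and lies in the ball of radius $C(\log m)^{1/2}$.

Put $\lambda_0=m^{\alpha/2-1}$. In Class $k$, write $X_i=\mu_k+L_i+H_i$, where $L$ and $H$ are independent centered Gaussian series with spectral densities $f_k\mathbb 1\{|\lambda|\le\lambda_0\}$ and $f_k\mathbb 1\{|\lambda|>\lambda_0\}$. Then $\mathrm{Cov}(H_i)=\Sigma_k+O(\lambda_0^\alpha)$, and
$$|\mathbb E\{\zeta_X(u)\mid L\}|=|\zeta_L(u)|\,e^{-u^T\mathrm{Cov}(H_1)u/2}.$$
Let $W^\circ$ be $W$ with $\zeta_X$ replaced by its conditional mean given $L$. By (3.1), uniformly in $L$,
$$W^\circ=\{1+o(1)\}\int_B|\zeta_L(u)|\,e^{-u^T(\hat\Sigma_k-\hat\Sigma_1)u/2}\,du.\tag{4.3}$$
Also,
$$|W-W^\circ|\le\Delta:=m^{\epsilon/2}\int_B\big|\zeta_X(u)-\mathbb E\{\zeta_X(u)\mid L\}\big|\,du .$$

The covariance matrix of $(H_1,\dots,H_m)$ has norm at most $C\lambda_0^{-2d}$. As a function of the standard normal vector generating $H$, $\zeta_X(u)$ therefore has Lipschitz constant at most
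$$C\|u\|m^{-1/2}\lambda_0^{-d}=C\|u\|m^{-(\alpha+\alpha d)/2}.$$
So $\Delta$ has Lipschitz constant at most $m^{-(\alpha+\alpha d-\epsilon)/2}(\log m)^C$. By the Gaussian Poincaré inequality, its conditional mean obeys the same bound. Since $\epsilon<\alpha d$, Gaussian concentration gives
$$\mathrm{pr}(\Delta>\hat t/2)\le\exp(-m^{\alpha+c})\le\exp(-s_m).\tag{4.4}$$

In Class 2, (4.3) gives $W^\circ\le\{1+o(1)\}\hat t$. Hence (4.4) bounds the error probability in that class.

In Class 1, suppose that $W\le2\hat t$ and $\Delta\le\hat t/2$. Then (4.3) gives
$$\int_{u\in V,\ \|u\|\le T}|\zeta_L(u)|\,du\le C.$$
We show that this forces $L$ to be rough. Following Esseen (1966), take a nonnegative function on $V$ that is at least one on the unit ball and has a bounded Fourier transform supported in the unit ball. Rescale it by $\rho\ge1/T$ and average it over the projections of $L_j-L_i$ on $V$. Fourier inversion yields, for every $i$,
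$$\frac1m\#\{j:\|L_j-L_i\|\le\rho\}\le C\rho^r\int_{u\in V,\ \|u\|\le1/\rho}|\zeta_L(u)|\,du\le C_0\rho^r.\tag{4.5}$$

Let $n_\ell=\lceil2C_0m2^{-\ell r}\rceil$ for $\ell_0\le\ell\le\log_2T$, where the constant $\ell_0$ ensures $n_\ell\le m/4$. For each $i\le m/2$, (4.5) shows that at least half of the indices $j\in(i+n_\ell,\ i+2n_\ell]$ satisfy $\|L_j-L_i\|>2^{-\ell}$. Each lag belongs to at most two of these ranges. By (2.3),
$$\mathcal E(L)\ge cm\sum_\ell4^{-\ell}n_\ell^{-2d}\ge cm^\alpha\sum_\ell4^{\ell(rd-1)}\ge cs_m .$$
As $m\lambda_0=m^{\alpha/2}$, Lemma 3(ii) bounds the probability of this event by $\exp(-cs_m)$. Adding (4.4) finishes the proof. $\square$

## 5. Proofs of Supporting Lemmas

### Proof of Lemma 1

We construct a shift $h$ that moves $Y$ into $\mathcal A_k$. It has a large space-filling part and a small correction that cancels the long-memory fluctuations of the empirical distribution. Set
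$$q=\lfloor1/\alpha\rfloor,\qquad\theta=\alpha^2/(8q),\qquad\delta=m^{-\theta},\qquad J=\lceil1/\theta\rceil .$$
Write $\Sigma_2-\Sigma_1=B_1B_1^T-B_2B_2^T$, where $B_k$ has $r_k$ columns. Then
$$\gamma=N\{0,\ (1+\delta^2)(\Sigma_k^\circ+B_kB_k^T)\}$$
is the same for both classes.

Fix $k$ and change coordinates so that $\Sigma_k^\circ=I$. This preserves divergences and changes norms by constant factors. Now $Y_i=\mu_k+\rho U_i$, where $\rho=(1-\tau)^{1/2}$ and $U_i\sim N(0,I)$.

*Step 1: a lattice approximation.* Let $K$ be the least integer with $4^K\ge C_1\log m$. For $x\in2^{-K}\mathbb Z^{r_k}$, put
$$w(x)=2^{-Kr_k}\varphi_I(x),\qquad b_x=(1+\delta^2)^{1/2}B_kx,\qquad\gamma_x=N\{b_x,(1+\delta^2)I\}.$$
If $r_k=0$, there is a single point, with weight one and $b_x=0$.

We use Poisson summation, as in lattice smoothing (Micciancio and Regev, 2007). For any $\Omega\succ0$ and any $a$,
$$2^{-Kr_k}\sum_x\varphi_\Omega(x-a)\le\sum_{j\in\mathbb Z^{r_k}}\exp(-2\pi^24^Kj^T\Omega j),$$
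with equality at $a=0$. Also, with $\Omega=(I+B_k^TB_k)^{-1}$,
$$\varphi_I(x)\varphi_I(u-B_kx)=\varphi_{I+B_kB_k^T}(u)\,\varphi_\Omega(x-\Omega B_k^Tu).$$
For large enough $C_1$, these two facts give
$$1\le\sum_xw(x)\le1+\frac1m,\qquad\sum_xw(x)\gamma_x\le\Big(1+\frac1m\Big)\gamma.\tag{5.1}$$

Let $n_x=\lfloor(m-1)w(x)\rfloor$, and retain only the points with $n_x\ge m^{\alpha/2}$. There are at most $(\log m)^C$ lattice points with $\|x\|\le2(\log m)^{1/2}$. The others have total weight $O(1/m)$, so none of them is retained. From now on, sums over $x$ run over retained points. By (5.1),
$$0\le n_*:=m-\sum_xn_x\le m^{\alpha/2}(\log m)^C,\qquad\sum_x\frac{n_x}m\gamma_x\le\gamma.\tag{5.2}$$

*Step 2: the space-filling part.* The next lemma visits the lattice in the order of Lebesgue's curve (see Sagan, 1994).

**Lemma 5.** *Let $r\ge1$. Any $n$ points of $2^{-K}\mathbb Z^r\cap[0,1)^r$, repetitions allowed, can be arranged as a sequence $h$ in which equal points are consecutive and*
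$$\|h\|_d^2\le Cn^\alpha\sum_{\ell=0}^K4^{\ell(rd-1)}.$$

Take $n_x$ copies of each retained $x$. The cube $z+[0,1)^{r_k}$, $z\in\mathbb Z^{r_k}$, contains at most $Cme^{-\|z\|^2/4}$ of these copies. Arrange each cube by Lemma 5 and concatenate the results. This assigns an interval $I_x\subset\{1,\dots,m\}$ of length $n_x$ to each $x$, and leaves $n_*$ indices unused. By the triangle inequality, (4.2), (2.3) and $r_k\le r$,
$$\Big\|\sum_xb_x\mathbb 1_{I_x}\Big\|_d\le Cs_m^{1/2}\sum_z(1+\|z\|)e^{-\alpha\|z\|^2/8}\le Cs_m^{1/2}.\tag{5.3}$$

*Step 3: the fluctuations.* Split each $I_x$ into intervals $I_{xa}$ of lengths $n_x\omega_a+O(1)$, using the weights of Lemma 4. Let $e_{xa,\kappa}$ be the average over $i\in I_{xa}$ of $H_\kappa(U_i)$, where the $H_\kappa$ are the orthonormal Hermite polynomials.

Lemma 1 of Arcones (1994) bounds $|\mathbb EH_\kappa(U_i)H_\kappa(U_j)|$ by $\psi^{|\kappa|}$ whenever the largest absolute row or column sum $\psi$ of $\mathrm{Cov}(U_i,U_j)$ is at most one. Otherwise, Cauchy–Schwarz bounds it by one. By (2.1) and $(q+1)\alpha>1$, uniformly in $\kappa$,
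$$\mathbb Ee_{xa,\kappa}^2\le Cn_x^{-\alpha}\quad(1\le|\kappa|\le q),\qquad\mathbb Ee_{xa,\kappa}^2\le Cn_x^{-1}\quad(|\kappa|>q).$$
Note that $\delta^{-2q}n_x^{-\alpha}\le m^{-\alpha^2/4}$ and that there are at most $(\log m)^C$ intervals. By Markov's inequality and the normal tail bound, with probability at least $1/2$ we have $\max_i\|U_i\|\le C(\log m)^{1/2}$ and
$$\max_{x,a}\max_{1\le|\kappa|\le q}\delta^{-|\kappa|}|e_{xa,\kappa}|\le\frac1{\log m},\qquad\sum_{x,a}n_x\sum_{|\kappa|>q}\rho^{|\kappa|}e_{xa,\kappa}^2\le m^{\alpha/2}.\tag{5.4}$$
Fix an outcome with these properties.

*Step 4: the correction.* Fix $x$ and drop it from the subscripts of $e$ and $v$. For $i\in I_{xa}$, put $y_i=b_x+\rho U_i+\delta v_a$, with $v$ to be chosen. Let $g_x=n_x^{-1}\sum_{i\in I_x}N(y_i,\tau I)$. For $z\in\mathbb C^p$,
$$G(z):=\int e^{z^T(u-b_x)-(1+\delta^2)z^Tz/2}g_x(du)=\sum_a\frac{|I_{xa}|}{n_x}E_a(z)\,e^{\delta z^Tv_a-\delta^2z^Tz/2},$$
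where $E_a(z)=\sum_\kappa\rho^{|\kappa|}e_{a,\kappa}z^\kappa/\sqrt{\kappa!}$.

For an entire function $F=\sum_\kappa F_\kappa z^\kappa$, write
$$\|F\|_*^2=\sum_\kappa\kappa!|F_\kappa|^2=\pi^{-p}\int_{\mathbb C^p}|F(z)|^2e^{-\|z\|^2}dz .$$
The Hermite coefficients of $dg_x/d\gamma_x\in L^2(\gamma_x)$ are $\sqrt{\kappa!}\,G_\kappa(1+\delta^2)^{-|\kappa|/2}$. Parseval's identity gives
$$D(g_x\|\gamma_x)\le\chi^2(g_x\|\gamma_x)\le\|G-1\|_*^2.\tag{5.5}$$

Split $E_a=E_a^-+E_a^+$ according to $|\kappa|\le q$ or $|\kappa|>q$. Then $G(z)-1=F(\delta z)+G^+(z)$, where $G^+$ is $G$ with $E_a$ replaced by $E_a^+$, and
$$F(z)=\sum_a\frac{|I_{xa}|}{n_x}E_a^-(z/\delta)\,e^{z^Tv_a-z^Tz/2}-1 .$$

We have $F(0)=0$. The Taylor coefficients of $F$ of orders $1,\dots,J$ form a polynomial map of $v$ of degree at most $J$. By (5.4), this map converges coefficientwise, uniformly in $x$, to the corresponding map for $\sum_a\omega_ae^{z^Tv_a-z^Tz/2}$. The limit is an invertible affine function of $\Phi_0(v)$ and vanishes at $v^\circ$. Lemma 4 therefore provides $v\in\mathcal V$ at which all these Taylor coefficients vanish. Round its entries to multiples of $1/m$, so that the coefficients become $O(1/m)$.

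Since $|F(z)|\le Ce^{\|z\|^2}$, we have $\|F(\cdot/2)\|_*\le C$. Therefore
$$\|F(\delta\,\cdot)\|_*\le C/m+C(2\delta)^{J+1}\le C/m .$$
Next, $|e^{\delta z^Tv_a-\delta^2z^Tz/2}|^2\le Ce^{(1-\rho)\|z\|^2}$ for large $m$. Hence
$$\|G^+\|_*^2\le C\sum_a\int|E_a^+(z)|^2e^{-\rho\|z\|^2}dz\le C\sum_a\sum_{|\kappa|>q}\rho^{|\kappa|}e_{a,\kappa}^2 .$$
Make this choice of $v$ for every $x$. Then (5.4) and (5.5) give
$$\sum_xn_xD(g_x\|\gamma_x)\le Cm^{\alpha/2}.\tag{5.6}$$

*Step 5: the probability of imitation.* Define
$$h=-\mu_k\mathbb 1_{\{1,\dots,m\}}+\sum_xb_x\mathbb 1_{I_x}+\delta\sum_{x,a}v_{xa}\mathbb 1_{I_{xa}},\qquad y=Y+h .$$
Then $\max_i\|y_i\|\le C(\log m)^{1/2}$. By (5.2), the probability measure $\gamma'=m^{-1}(\sum_xn_x\gamma_x+n_*\gamma)$ satisfies $\gamma'\le(1+n_*/m)\gamma$. Each unused index has $D\{N(y_i,\tau I)\|\gamma\}\le C\log m$. Joint convexity and (5.6) give
$$mD(g_{k,y}\|\gamma)\le n_*+mD(g_{k,y}\|\gamma')\le Cm^{\alpha/2}+Cn_*\log m\le m^\alpha .$$
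Thus $Y+h\in\mathcal A_k$.

The shift depends on the outcome only through the bounded, rounded vectors $v_{xa}$. It therefore belongs to a deterministic family $\mathcal H$ with $\log|\mathcal H|\le(\log m)^C$. By (4.2) and (5.3), every $h\in\mathcal H$ satisfies
$$\|h\|_d\le Cs_m^{1/2}+\delta m^{\alpha/2}(\log m)^C\le Cs_m^{1/2}.$$
A union bound and Lemma 3(i) yield
$$\frac12\le\sum_{h\in\mathcal H}\mathrm{pr}(Y+h\in\mathcal A_k)\le e^{Cs_m}\,\mathrm{pr}(Y\in\mathcal A_k)^{1/2}.\qquad\square$$

### Proof of Lemma 2

Let $G_{ij}=\int g_ig_j/g$. Expanding the square gives $1+\chi^2(P\|g^{\otimes m})=\mathrm{perm}(G)/m!$. The matrix $G/m$ is positive semidefinite and doubly stochastic. Its eigenvalues $\lambda_j$ thus lie in $[0,1]$, and their sum is $\int m^{-1}\sum_ig_i^2/g\le\int\max_ig_i$.

Let $Z$ be circular complex normal with covariance $G$, and put $t=m/(m+1)$. Wick's formula and the inequality of arithmetic and geometric means give
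$$\frac{\mathrm{perm}(G)}{m!}=\frac{\mathbb E\prod_i|Z_i|^2}{m!}\le\frac{\mathbb E(\|Z\|^2/m)^m}{m!}\le t^{-m}\,\mathbb Ee^{t\|Z\|^2/m}=t^{-m}\prod_j(1-t\lambda_j)^{-1}.$$
Now use $t^{-m}\le e$, $1-t\lambda\ge(1-t)^\lambda$ on $[0,1]$, and $D\le\log(1+\chi^2)$. $\square$

### Proof of Lemma 3

Let $\eta(\lambda)=\sum_{s\ge1}s^{-1-2d}|1-e^{\mathrm is\lambda}|^2$. Splitting the sum at $s=\pi/|\lambda|$ shows that $\eta(\lambda)\asymp|\lambda|^{2d}$. With hats denoting Fourier transforms, $\|h\|_d^2=(2\pi)^{-1}\int\eta\|\hat h\|^2$.

(i) Let $\Gamma=\mathrm{Cov}(Y)$. Parseval's identity and Cauchy–Schwarz give, for every $u$,
$$(h^Tu)^2\le C\|h\|_d^2\int|\lambda|^{-2d}\|\hat u\|^2\le C\|h\|_d^2\,u^T\Gamma u .$$
Hence $h^T\Gamma^{-1}h\le C\|h\|_d^2$. The likelihood ratio of $Y+h$ to $Y$ has second moment $\exp(h^T\Gamma^{-1}h)$. Another application of Cauchy–Schwarz proves (i).

(ii) Write $\mathcal E(Y)=\|G\|^2$, where $G_{is}=s^{-1/2-d}(Y_{i+s}-Y_i)$ for $1\le i<i+s\le m$. For an array $u=(u_{is})$, let $\hat u_s$ be its transform in $i$. The coefficients of $u^TG$, as a linear form in $Y$, have transform $\sum_ss^{-1/2-d}(e^{\mathrm is\lambda}-1)\hat u_s$. Therefore
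$$\mathrm{Var}(u^TG)\le C\int\|f\|\,\eta\sum_s\|\hat u_s\|^2\le C\|u\|^2 .$$
Also, $\mathbb E\|G\|^2\le Cm\int\eta\,\mathrm{tr}f\le Cm\lambda_0$. The eigenvalues $\sigma_j^2$ of $\mathrm{Cov}(G)$ are thus bounded, with sum at most $Cm\lambda_0$. For small $c$,
$$\mathbb Ee^{c\|G\|^2}=\prod_j(1-2c\sigma_j^2)^{-1/2}\le e^{Cm\lambda_0}.$$
Markov's inequality proves (ii). $\square$

### Proof of Lemma 4

Suppose that the derivative of $\Phi_0$ at $v^\circ$ is not surjective. Since all $\omega_a>0$, some nonconstant polynomial of degree at most $J$ has zero gradient at every node. Each of its partial derivatives has degree at most $J-1$ and vanishes on a product grid with $J$ points per axis. These derivatives vanish identically, a contradiction.

Choose an $N$-dimensional affine subspace through $v^\circ$ on which the derivative is invertible, and let $\mathcal V$ be its unit ball about $v^\circ$. The claim follows from the implicit function theorem, with the coefficients and the target value as parameters. $\square$

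### Proof of Lemma 5

Write each point as $\sum_{\ell=1}^K2^{-\ell}z_\ell$ with $z_\ell\in\{0,1\}^r$. Order the points lexicographically in $(z_1,\dots,z_K)$, and extend the sequence by zero.

The component $2^{-\ell}z_\ell$ of $h$ has size at most $C2^{-\ell}$, is supported on an interval of length $n$, and has at most $2^{\ell r}+1$ jumps. Hence
$$\Delta_s:=\Big(\sum_i\|h_{i+s}-h_i\|^2\Big)^{1/2}\le C\sum_{\ell=1}^K2^{-\ell}\min(n,2^{\ell r}s)^{1/2}.$$
Put $t_\ell=n2^{-\ell r}$, $a_\ell=n^{\alpha/2}2^{\ell(rd-1)}$ and $\Lambda(u)=\min(u^{-d},u^{1/2-d})$. The last bound reads
$$s^{-d}\Delta_s\le C\sum_\ell a_\ell\Lambda(s/t_\ell).$$
Since $0<d<1/2$ and $t_\ell$ is geometric, both $\sup_s\sum_\ell\Lambda(s/t_\ell)$ and $\sup_\ell\sum_ss^{-1}\Lambda(s/t_\ell)$ are bounded by constants. Cauchy–Schwarz now gives
$$\|h\|_d^2=\sum_ss^{-1}(s^{-d}\Delta_s)^2\le C\sum_\ell a_\ell^2\sum_ss^{-1}\Lambda(s/t_\ell)\le Cn^\alpha\sum_{\ell=0}^K4^{\ell(rd-1)}.\qquad\square$$

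## Bibliography

Altschuler, J. M. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. Preprint.

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *The Annals of Probability*, 22:2242–2274.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

Bolthausen, E. and Deuschel, J.-D. (1993). Critical large deviations for Gaussian fields in the phase transition regime, I. *The Annals of Probability*, 21:1876–1920.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11:309–340.

Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *The Annals of Statistics*, 17:1767–1783.

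Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 5:210–216.

Grenander, U. (1974). Large sample discrimination between two Gaussian processes with different spectra. *The Annals of Statistics*, 2:347–352.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Jung, S. and Qiao, X. (2014). A statistical approach to set classification by feature selection with applications to classification of histopathology images. *Biometrics*, 70:536–545.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584 (version of September 2026).

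Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37:267–302.

Ren, Z., Jung, S. and Qiao, X. (2022). Covariance-engaged classification of sets via linear programming. *Statistica Sinica*, 32, with supplementary material. arXiv:2006.14831.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Sagan, H. (1994). *Space-Filling Curves*. Springer.

Sung, Y., Tong, L. and Poor, H. V. (2005). Optimal and suboptimal detection of Gaussian signals in noise: Asymptotic relative efficiency. *Proceedings of SPIE*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600.
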